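# Globally Convergent Covariance Adaptation with REINFORCE

Claude

*Autonomous unpublished manuscript*

## Abstract

Evolution strategies that learn a full covariance matrix from comparisons of function values are standard tools in black-box optimization. Existing proofs of their linear convergence either assume ellipsoidal level sets or give rates that depend on the conditioning of the problem. We consider a strategy that makes a rank-one update from a *single* accepted sample. It is REINFORCE with a binary reward and a log-determinant barrier. By bounding the number of episodes with a large gradient, we prove that it converges linearly on every increasing transformation of a convex function, smooth or not, provided that the initial sublevel set has finite positive volume. It uses $O(d^6)$ comparisons per digit of accuracy, and its parameters depend only on the dimension $d$. With a smaller barrier weight, the method minimizes any bounded Borel star-convex function on a ball with $\mathrm{poly}(d,\log(1/\epsilon))$ comparisons. The earlier polynomial-time algorithm for that class requires numerical function values.

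## 1 Introduction

This paper concerns the global convergence of comparison-based covariance adaptation. Methods of this kind draw candidates from a Gaussian distribution, compare them, and move the mean and covariance toward the better ones. Examples include Gaussian Adaptation (Kjellström and Taxén 1981), CMA-ES (Hansen and Ostermeier 2001) and rank-based natural evolution strategies (Wierstra et al. 2011). The covariance is learned so that the speed of convergence will not depend on the shape of the level sets.

The available theory confirms this only in special cases. Linear convergence is known for a broad class of functions when the condition number of the covariance is kept bounded, but the rate depends on that bound and on the function (Akimoto et al. 2022). The analysis of CMA-ES by Gissler (2024) assumes ellipsoidal level sets. Other analyses use numerical function values. Appendix D discusses this literature. As far as we know, two questions have remained open.

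1. Can a comparison-based strategy with rank-one covariance updates converge linearly on general convex functions, at a rate that depends only on $d$, and polynomially so?
2. Lee and Valiant (2016) minimize star-convex functions in polynomial time by averaging logarithms of function values. Do comparisons suffice?

We answer both affirmatively, using an idea that Zhang, Kim, O'Donoghue and Boyd (2021) developed for REINFORCE in Markov decision processes. There, a log-barrier ensures that any policy whose gradient is below a threshold is nearly optimal. The remaining "bad" episodes are counted by charging them to the progress of the regularized objective. No gradient has to be estimated accurately, so one sample per update is enough.

To use this idea we need a threshold statement for Gaussians. We show that a small gradient of the barrier objective places the unknown minimizer within polynomially many standard deviations of the mean. Thus the covariance cannot have collapsed prematurely in a good episode. The proof needs only that the current sublevel set is star-shaped.

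### 1.1 Contribution

For convex problems, Theorem 5 gives an expected hitting time of $O(d^6\log(1/\epsilon))$ comparisons, plus an initialization term, and almost sure linear convergence. The rate involves no condition number, Lipschitz constant or smoothness constant. Proposition 6 shows that the method can fail without the barrier. Theorem 7 gives what is, to our knowledge, the first polynomial-time comparison-based algorithm for star-convex functions, which may be discontinuous.

Our strategy is a variant of Gaussian Adaptation with conservative learning rates. We make no claim about CMA-ES with its default settings.

## 2 Problem setting and preliminaries

### 2.1 Problem setting

We wish to minimize $F:\mathbf R^d\to\mathbf R\cup\{\infty\}$, where infinite values encode constraints. A *query* submits two points $x,x'$ and learns whether $F(x)\le F(x')$. We assume real arithmetic and exact Gaussian sampling.

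We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. The vector $Z$ is standard Gaussian in $\mathbf R^d$, with density $\varphi$ and law $\mathcal N$.

### 2.2 Covariance adaptation algorithm

The algorithm keeps a Gaussian $N(\mu,\Sigma)$ and an incumbent point $\hat x$. A draw $x$ is *accepted* if $F(x)\le F(\hat x)$.

> **Algorithm 1: Covariance adaptation with a log-barrier**
>
> **Input:** $\mu$, $\Sigma\succ0$, $\hat x$, and parameters $\lambda,\eta,\alpha,\kappa,k$.
>
> In each episode $n=0,1,\dots$, use an independent coin to choose one of two steps.
>
> **Adaptation** (probability $1-\kappa$). Draw from $N(\mu,\Sigma)$ until a point $x$ is accepted. Update simultaneously
> $$\mu\leftarrow\mu+\alpha(x-\mu),\qquad \Sigma\leftarrow(1-\eta+\eta\lambda)\Sigma+\eta(x-\mu)(x-\mu)^T .$$
>
> **Selection** (probability $\kappa$). Draw from $N(\mu,\Sigma)$ until $k$ points are accepted, and replace $\hat x$ by the worst of them. In the *guarded* version, $\mu$ is added to these points before the worst is chosen.

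Maintaining a Cholesky factor of $\Sigma$ makes each draw and update cost $O(d^2)$ operations. The algorithm is invariant under strictly increasing transformations of $F$ and equivariant under affine changes of coordinates.

### 2.3 Performance criteria

Comparisons do not determine a scale for $F$. We therefore measure accuracy by a gap function $h\ge0$ that orders points as $F$ does and is unknown to the algorithm. Put
$$v=h(\hat x),\qquad K=\{x:h(x)\le v\},\qquad P=\mathbf{Prob}_{x\sim N(\mu,\Sigma)}(x\in K).$$
A subscript $n$ denotes the value at the start of episode $n$. For $\epsilon\in(0,1)$, we count the queries made until $v_n\le\epsilon v_0$. Throughout,
$$D=1+\log(1/\epsilon).$$

## 3 Assumptions and REINFORCE gradients

### 3.1 Assumptions

**Assumption 1 (Setting).** There are a Borel function $h:\mathbf R^d\to[0,\infty]$ and a point $x^\star$ with $h(x^\star)=0$ such that $F(x)\le F(x')$ if and only if $h(x)\le h(x')$, and
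$$h(x^\star+t(x-x^\star))\le t\,h(x)\qquad\text{for all }x\in\mathbf R^d,\ t\in(0,1].\tag{1}$$
Moreover, $v_0<\infty$ and $0<\mathrm{vol}(K_0)<\infty$.

Condition (1) is star-convexity. It holds for $h=f-f(x^\star)$ whenever $f$ is convex with minimizer $x^\star$. It also covers $\gamma$-quasar-convex functions, which satisfy
$$f(x^\star+t(x-x^\star))-f(x^\star)\le t^\gamma\,(f(x)-f(x^\star)).$$
For these we take $h=(f-f(x^\star))^{1/\gamma}$.

Assumption 1 is in force throughout. The next assumption is used only where stated, and the guarded version is used only together with it.

**Assumption 2 (Convexity).** The sublevel sets of $h$ are convex, and $\mu_0\in K_0$.

Under Assumption 2, the guarded algorithm keeps $\mu\in K$ at all times. In both versions $v_n$ is nonincreasing, so $K_n\subseteq K_0$.

All parameters are determined by the barrier weight $\lambda\in(0,2^{-16}/d]$ and a small absolute constant $c_1>0$:
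$$
\begin{gathered}
\ell=\max\{96\lceil\log_2(1/\lambda)\rceil,\ (\lambda d)^{-1/2}\},\qquad
\eta=\frac{c_1\lambda^2}{d(d+\ell^4)},\qquad \alpha=\ell^2\eta,\\
\rho=c_1\eta\lambda^2,\qquad k=\lceil\ell^2/\lambda^2\rceil,\qquad \kappa=k\rho,\qquad \tau=\frac1{20k\lambda d}.
\end{gathered}\tag{2}
$$
The number $\tau$ appears only in the analysis. For $c_1\le1/2$, these definitions give
$$\rho=\eta^2d^2+\alpha^2d,\qquad \alpha d\le c_1,\qquad \kappa k\le1,\qquad\kappa\le\tfrac12.\tag{3}$$

### 3.2 REINFORCE gradient estimation

Regard $N(\mu,\Sigma)$ as a policy that earns reward 1 when its draw is accepted. Our surrogate objective is
$$L=\log\frac1P+\lambda\log\frac{\mathrm{vol}(K_0)}{\sqrt{\det(2\pi\Sigma)}}.$$
The second term is a log-barrier against singular covariances. Since $P\le \mathrm{vol}(K_0)/\sqrt{\det(2\pi\Sigma)}$, we have
$$L\ge(1-\lambda)\log(1/P)\ge0.\tag{4}$$

We use local coordinates $z=\Sigma^{-1/2}(x-\mu)$. Let $\tilde K$ be the image of $K$, and let $\nu$ be the law of $Z$ conditioned on $\tilde K$. Define
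$$m=\mathbf E_\nu z,\qquad M=\mathbf E_\nu zz^T,\qquad J=I-M,\qquad G=J-\lambda I.$$
In these coordinates, the gradient of $L$ with respect to the mean and covariance is $(-m,G/2)$. An accepted draw gives the unbiased REINFORCE estimate (Williams 1992)
$$-\Big(z,\ \tfrac12\big(zz^T-(1-\lambda)I\big)\Big).$$
The adaptation step moves against this estimate, and the barrier contributes the inflation term $\eta\lambda\Sigma$. We measure the size of the gradient by
$$\Gamma=\ell^2|m|^2+\|G\|_F^2.$$

Call a state *regular* if $P\ge1/2$, or if $K$ is convex and contains $\mu$. Primes denote values after one episode.

**Lemma 1.** *There is an absolute constant $C_1\ge1$ such that the following holds for all sufficiently small $c_1$. Conditionally on a regular state, there is a random variable $\zeta\ge L'-L$ with*
$$\mathbf E\zeta\le-\eta\Gamma/8+C_1\rho,\qquad \mathbf E\zeta^2\le C_1.\tag{5}$$
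*For $q\in\{1,2\}$,*
$$\mathbf E(P/P')^q\le1-\eta\Gamma/16+C_1\eta\lambda^2d.\tag{6}$$
*The number $Q$ of queries in the episode satisfies $\mathbf EQ\le3/P$ and $\mathbf EQ^2\le C_1k^2/P^2$.*

We now fix $c_1$ small enough for Lemma 1 and such that $64c_1C_1\le1$. All proofs are in the appendix.

## 4 Main convergence results

### 4.1 Preliminary tools

**Good and bad episodes.** Following Zhang et al. (2021), we classify episodes by a threshold on the gradient. An episode is *good* if $\Gamma\le\lambda^2/4$ at its start, and *bad* otherwise. By (5), a bad episode decreases $L$ in expectation. Our main tool describes the good episodes.

**Proposition 2.** *If $P\ge1/2$ and $\Gamma\le\lambda^2/4$, then*
$$|\Sigma^{-1/2}(x^\star-\mu)|\le4\ell d.$$
*Moreover, an accepted draw $x$ satisfies $h(x)\le(1-\tau)v$ with probability at least $e^{-1/(4k)}$.*

A selection step in a good episode is therefore likely to reduce the gap by the factor $1-\tau$, although the algorithm never observes the gap.

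**Control of the acceptance probability.** For convex sets, a low acceptance probability always produces a large gradient.

**Lemma 3.** *If $K$ is convex and $P\le3/4$, then $\Gamma\ge1/(1600d)$.*

### 4.2 Convergence analysis

**Counting episodes.** We first bound the number of episodes, for any admissible $\lambda$.

**Theorem 4.** *Consider either of the following cases.*

*(a) Assumption 2 holds, the algorithm is guarded, and $T$ is the first $n$ with $v_n\le\epsilon v_0$.*

*(b) The algorithm is unguarded, and $T$ is the first $n$ with $v_n\le\epsilon v_0$ or $P_n<1/2$.*

*Then*
$$\mathbf ET\le\frac{64c_1L_0+54\lambda dD}{\rho},\qquad \mathbf EL_T\le2L_0+54C_1\lambda dD.$$

**Overall bound.** In case (a), Lemma 3 and (6) keep $1/P$ bounded on average. This converts episodes into queries.

**Theorem 5 (Linear convergence).** *There are absolute constants $c_2,c,C>0$ with the following property. Under Assumptions 1 and 2, run the guarded algorithm with $\lambda=c_2/d$. For every $\epsilon\in(0,1)$, the expected number of queries until $h(\hat x)\le\epsilon v_0$ is at most*
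$$Cd^6\big(1+\log(1/\epsilon)+L_0\big)+Cd^5/P_0.$$
*If $\hat x(t)$ denotes the incumbent after $t$ queries, then*
$$\limsup_{t\to\infty}\frac1t\log h(\hat x(t))\le-\frac{c}{d^6}\qquad\text{almost surely.}$$

The objective affects only the initialization terms. For example, suppose that $K_0$ contains the ball of radius $r_0$ about $\mu_0$ and lies in a ball of radius $R_0$. Then $\Sigma_0=r_0^2I/(2d)$ gives $P_0\ge1/2$ and $L_0=O(1+\log(R_0/r_0))$.

The theorem is false without the barrier.

**Proposition 6.** *Let $d=1$, $h(x)=|x|$ and $\mu_0=\hat x_0=1$. Run the guarded algorithm with $\lambda=0$ and any fixed $\eta,\alpha,\kappa\in(0,1)$ and $k\ge1$. With probability $1-O(\sqrt{\Sigma_0})$, we have $h(\hat x_n)\ge1/2$ for all $n$.*

## 5 Extension to star-convex functions

Without convexity, Lemma 3 is unavailable, and acceptance probability lost in selection steps might never be regained. Theorem 4 limits the loss to $O(\lambda d)$ per digit. It therefore suffices to choose $\lambda$ according to the number of digits required.

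Suppose that $x^\star$ lies in a known ball $\mathcal X$ of radius $R_0$ about the origin, and that $H=\sup_{\mathcal X}h$ is finite and positive. We reject all draws outside $\mathcal X$. This amounts to setting $h=\infty$ there, which preserves (1).

Until the first selection step, we accept every draw in $\mathcal X$. Thus $v_0=H$ and $K_0=\mathcal X$. The analysis uses the incumbent only through $v$ and $K$, so it applies to this initialization. The algorithm does not need to know $H$.

**Theorem 7 (Star-convex minimization from comparisons).** *There is an absolute constant $c_3>0$ with the following property. Let $\epsilon,\delta\in(0,1)$, and set*
$$\lambda=\frac{c_3}{dD},\qquad \mu_0=0,\qquad \Sigma_0=\frac{R_0^2}{100d}I.$$
*Make $\lceil\log(1/\delta)\rceil$ independent unguarded runs of $\lceil60/\rho\rceil$ queries each, and return the best incumbent $x$. Then $h(x)\le\epsilon H$ with probability at least $1-\delta$. The total number of queries is*
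$$O\big((d^6D^4+d^5D^6)\lceil\log(1/\delta)\rceil\big).$$

For a $\gamma$-quasar-convex $f$, relative accuracy $\epsilon$ in $f$ corresponds to $D=1+\gamma^{-1}\log(1/\epsilon)$.

## 6 Conclusion and open problems

A log-barrier and a count of bad episodes give global guarantees for single-sample covariance adaptation. The dependence on $\epsilon$ in Theorem 5 is optimal, since locating the minimizer of $|x-x^\star|$ within $\epsilon$ requires $\Omega(d\log(1/\epsilon))$ bits.

We do not expect the exponent of $d$ to be sharp. It also remains open whether the bound in Theorem 7 can be made linear in $D$, and whether the argument extends to evolution paths and to the larger learning rates used in practice.

# Appendix

**Notation.** The letter $C$ denotes an absolute constant that may change from line to line. In Appendix A it does not depend on $c_1$. We write $\mathbf E_n$ for expectation given the history before episode $n$.

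**Standard facts.** We use the following results.

- **(F1)** A polynomial $w$ of degree at most two satisfies $\|w(Z)\|_{L^p}\le(p-1)\|w(Z)\|_{L^2}$ for $p\ge2$ (Janson 1997, Chapter 5).
- **(F2)** The $t$-neighborhood of a set of standard Gaussian measure $P$ has measure at least $\Phi(\Phi^{-1}(P)+t)$, where $\Phi$ is the normal distribution function (Borell 1975). By concavity, $\Phi'(\Phi^{-1}(P))\ge\sqrt{2/\pi}\min\{P,1-P\}$.
- **(F3)** Marginals of log-concave laws are log-concave. A real log-concave variable with standard deviation $\sigma$ has density at most $1/\sigma$ and exceeds its mean with probability at least $1/e$ (Lovász and Vempala 2007, §5). Hence its support extends at least $\sigma/e$ beyond its mean.
- **(F4)** If martingale differences have uniformly bounded second moments, the sum of the first $N$ is $o(N)$ almost surely.

## A Proofs for REINFORCE gradient estimation

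### A.1 Proof of Lemma 1

**Moments of an accepted draw.** In a regular state, every nondecreasing $g\ge0$ satisfies
$$\mathbf E_\nu g(|z|)\le2\,\mathbf Eg(|Z|).\tag{7}$$
If $P\ge1/2$, this follows from $\nu\le2\mathcal N$. Suppose instead that $\tilde K$ is convex and contains $0$. Given the direction of $z$, its length is distributed as $|Z|$ conditioned to lie below some bound. It is therefore stochastically smaller than $|Z|$, and (7) follows.

In particular, $\operatorname{tr}M\le2d$ and $\|G\|_F\le3d$. Write $g_0=1+\|G\|_F$. Since $mm^T\preceq M=(1-\lambda)I-G$ and $\lambda\sqrt d\le1$,
$$|m|^2\le\|M\|\le g_0,\qquad \|J\|_F\le g_0.$$

**Descent in an adaptation step.** Let $z\sim\nu$ be the accepted draw. In the old local coordinates, the new Gaussian is $N(a,S)$, where
$$a=\alpha z,\qquad S=I+B,\qquad B=\eta\big(zz^T-(1-\lambda)I\big).$$
We have $\mathbf Ea=\alpha m$, $\mathbf EB=-\eta G$ and $S\succeq(1-\eta)I\succeq I/2$. By (3) and (7), both $|a|$ and $\|B\|_F$ have $L^8$ norm at most $C\sqrt\rho$.

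The ratio $P'/P$ is the $\nu$-average of the new density divided by the old one. Jensen's inequality gives $\log(P/P')\le\xi$, where
$$
\begin{aligned}
\xi&=\tfrac12\log\det S+\tfrac12\mathbf E_{z'\sim\nu}\big[(z'-a)^TS^{-1}(z'-a)-|z'|^2\big]\\
&=\tfrac12\log\det S+\tfrac12\langle S^{-1}-I,M\rangle-a^TS^{-1}m+\tfrac12a^TS^{-1}a.
\end{aligned}
$$
We have
$$S^{-1}=I-BS^{-1}=I-B+B^2S^{-1},\qquad \|S^{-1}\|\le2,\qquad 0\le\operatorname{tr}B-\log\det S\le\|B\|_F^2.$$
Substituting these, we obtain
$$\xi=\tfrac12\langle J,B\rangle-\langle m,a\rangle+\mathcal E,\tag{8}$$
where
$$|\mathcal E|\le\big(\tfrac12+\|M\|\big)\|B\|_F^2+2|a||m|\|B\|_F+|a|^2\le3g_0\|B\|_F^2+2|a|^2.$$

Set $\zeta=\xi-\frac\lambda2\log\det S$, so that $\zeta\ge L'-L$. Then
$$\mathbf E\zeta\le-\alpha|m|^2-\tfrac\eta2\|G\|_F^2+C\rho g_0^2\le-\tfrac\eta4\Gamma+C\rho.\tag{9}$$
The last step uses $g_0^2\le2+2\|G\|_F^2$ and $\rho\le c_1\eta$, with $c_1$ small.

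Equation (8) also gives $\|\xi\|_{L^4}\le Cg_0\sqrt\rho$. In addition, $|\log\det S|\le\sqrt d\|B\|_F+\|B\|_F^2$. Since $g_0\le4d$ and $\rho d^2\le1$, it follows that $\mathbf E\zeta^2\le C$.

**Acceptance probability in an adaptation step.** Use $S^{-1}\preceq(1+2\eta)I$ in the first formula for $\xi$. This gives
$$\xi\le\tfrac\eta2|z|^2+\eta\operatorname{tr}M+2|a||m|+|a|^2\le C\alpha(|z|^2+d).$$
As $\alpha d\le c_1$, (7) implies $\mathbf Ee^{4\xi_+}\le C$ for small $c_1$, where $\xi_+=\max\{\xi,0\}$. The inequality $e^t\le1+t+\frac12t^2e^{t_+}$ and Cauchy–Schwarz now give, for $q\in\{1,2\}$,
$$\mathbf E(P/P')^q\le\mathbf Ee^{q\xi}\le1+q\mathbf E\xi+C\rho g_0^2.$$
By (8),
$$\mathbf E\xi\le-\alpha|m|^2-\tfrac\eta2\langle J,G\rangle+C\rho g_0^2.$$
Also $\langle J,G\rangle=\|G\|_F^2+\lambda\operatorname{tr}G\ge\frac12\|G\|_F^2-\frac12\lambda^2d$. Hence, for small $c_1$,
$$\mathbf E(P/P')^q\le1-\tfrac\eta8\Gamma+C\eta\lambda^2d.\tag{10}$$

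**A selection step.** Let $\Psi$ be the distribution function of $h$ at an accepted draw, and let $x_1,\dots,x_k$ be the accepted points. In both versions,
$$1\ge P'/P\ge\max_i\Psi(h(x_i)).$$
Each $\Psi(h(x_i))$ stochastically dominates a uniform variable on $[0,1]$, even when there are ties. Thus $P'>0$ almost surely, and $\zeta=L'-L=\log(P/P')$ is stochastically dominated by an exponential variable of rate $k$. Consequently
$$\mathbf E\zeta\le\frac1k,\qquad \mathbf E\zeta^2\le\frac2{k^2},\qquad\mathbf E(P/P')^q\le\frac k{k-q}\le1+\frac4k.\tag{11}$$

**Combining the steps.** Average (9) and (10) with (11), using $\kappa\le1/2$ and $\kappa/k=\rho\le\eta\lambda^2d$. This proves (5) and (6).

Each acceptance takes a geometric number of queries with mean $1/P$. Finding the worst point takes at most $k$ more. Therefore $\mathbf EQ\le(1+2\kappa k)/P\le3/P$ and $\mathbf EQ^2\le Ck^2/P^2$. ∎

## B Proofs for convergence analysis

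### B.1 Proof of Proposition 2

Let $y=\Sigma^{-1/2}(x^\star-\mu)$ and $R=|y|$. The bound on $\Gamma$ implies
$$|m|\le\frac\lambda{2\ell},\qquad \frac\lambda2I\preceq J\preceq\frac{3\lambda}2I,\qquad\operatorname{tr}M\le d.\tag{12}$$

**A positive functional.** For a polynomial $w$, define
$$\mathcal Dw=\langle\nabla w,z-y\rangle+w\,(d-\langle z,z-y\rangle),\qquad \Lambda(w)=\mathbf E_\nu\mathcal Dw.$$
By (1), the set $\tilde K_t=y+t(\tilde K-y)$ is contained in $\tilde K$ for $t\in(0,1]$. If $w\ge0$ everywhere, then
$$\int_{\tilde K_t}w\varphi=t^d\int_{\tilde K}(w\varphi)(y+t(z-y))\,dz$$
is maximized over $t\in(0,1]$ at $t=1$. Gaussian decay allows differentiation under the integral, and the derivative at $t=1$ is $P\Lambda(w)$. Thus $\Lambda$ is a linear functional that is nonnegative on nonnegative polynomials. In particular,
$$0\le\Lambda(1)=\operatorname{tr}J+\langle m,y\rangle\le\tfrac32\lambda d+\frac{\lambda R}{2\ell}.\tag{13}$$

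**Locating the minimizer.** Suppose for a contradiction that $R>4\ell d$. Put
$$u=y/R,\qquad s=\langle u,z\rangle,\qquad r=|z|^2-d,\qquad w=s+r/R.$$
Since $d-\langle z,z-y\rangle=Rs-r$, we have
$$\mathcal Ds=s-R+Rs^2-sr,\qquad \mathcal Dr=2|z|^2-2Rs+Rsr-r^2.$$
The cubic term $sr$, which $\Gamma$ does not control, cancels in $\mathcal Dw$:
$$\mathcal Dw=R(s^2-1)-s+(2|z|^2-r^2)/R.$$
Because $\ell\ge(\lambda d)^{-1/2}$, we have $R^2\ge16d/\lambda$. Together with (12), this gives
$$-\Lambda(w)\ge\frac{\lambda R}2-|m|-\frac{2d}R\ge\frac{3\lambda R}8-|m|.\tag{14}$$

For an upper bound, let $j=2\lceil\log_2(1/\lambda)\rceil\ge32$ and $A=12j\le\ell/4$. Since $j$ is even, the polynomial $w+A+A^{1-j}w^j$ is nonnegative. Hence
$$-\Lambda(w)\le A\Lambda(1)+A^{1-j}\Lambda(w^j).\tag{15}$$
Here
$$\mathcal D(w^j)=jw^{j-1}\big(2|z|^2/R-s-R\big)+w^j(Rs-r).$$
Under $\mathcal N$, and using $R\ge\sqrt d$, the two expressions in parentheses have $L^2$ norms at most $6R$ and $3R$. Also $\|w\|_{L^2}\le3$, so (F1) gives $\|w\|_{L^{2j}}\le6j$. Since $\nu\le2\mathcal N$, Cauchy–Schwarz yields $\Lambda(w^j)\le8R(6j)^j$. Therefore
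$$A^{1-j}\Lambda(w^j)\le96j2^{-j}R\le\lambda R/8,$$
where we used $2^{-j/2}\le\lambda$ and $768j2^{-j/2}\le1$ for $j\ge32$.

By (13), $A\Lambda(1)\le\frac38\ell\lambda d+\lambda R/8$. Combining (14) and (15) gives
$$R\le3\ell d+8|m|/\lambda\le4\ell d,$$
a contradiction. Thus $R\le4\ell d$, and (13) gives $\Lambda(1)\le4\lambda d$.

**Mass of the contracted set.** A change of variables gives
$$\nu(\tilde K_{1-\tau})=\mathbf E_\nu\left[\frac{(1-\tau)^d\,\varphi(z-\tau(z-y))}{\varphi(z)}\right].$$
By Jensen's inequality and $\log(1-\tau)\ge-\tau-\tau^2$,
$$\log\nu(\tilde K_{1-\tau})\ge-\tau\Lambda(1)-\tau^2\big(d+\tfrac12\mathbf E_\nu|z-y|^2\big)\ge-4\tau\lambda d-18\tau^2\ell^2d^2.$$
By (2), $\tau\le\lambda/(20\ell^2d)$. The right-hand side is therefore at least $-5\tau\lambda d=-1/(4k)$. Finally, (1) shows that $h\le(1-\tau)v$ at the points corresponding to $\tilde K_{1-\tau}$. ∎

### B.2 Proof of Lemma 3

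Suppose that $\Gamma<1/(1600d)$. Then $|m|\le1/40$ and
$$\|J\|_F\le\|G\|_F+\lambda\sqrt d\le\frac1{20\sqrt d}.$$
In particular, $\operatorname{tr}J\le1/20$.

For each unit vector $u$, the variable $\langle u,z\rangle$ is log-concave under $\nu$, with mean at least $-1/40$ and variance at least $0.94$. By (F3), the support function of $\tilde K$ exceeds $0.3$ in every direction. Hence the convex set $\tilde K$ contains the ball of radius $1/5$ about the origin.

It follows that $(1+t)\tilde K=\tilde K+t\tilde K$ contains the $(t/5)$-neighborhood of $\tilde K$. The derivative of $\mathcal N((1+t)\tilde K)$ at $t=0$ is
$$\int_{\tilde K}(d-|z|^2)\varphi=P\operatorname{tr}J.$$
By (F2) and $P\le3/4$,
$$P\operatorname{tr}J\ge\tfrac15\sqrt{2/\pi}\,\min\{P,1-P\}\ge\tfrac1{15}\sqrt{2/\pi}\,P>P/20.$$
This contradicts $\operatorname{tr}J\le1/20$. ∎

### B.3 Proof of Theorem 4

In both cases, every state before $T$ is regular. Fix $N$ and put $T'=\min\{T,N\}$. Let $N_{\rm good}$ and $N_{\rm bad}$ count the good and bad episodes $n<T'$.

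**Bad episodes.** Summing (5) and using (4) gives
$$0\le\mathbf EL_{T'}\le L_0-\frac{\eta\lambda^2}{32}\mathbf EN_{\rm bad}+C_1\rho\,\mathbf ET'.\tag{16}$$
Since $\eta\lambda^2=\rho/c_1$ and $64c_1C_1\le1$,
$$\mathbf EN_{\rm bad}\le32c_1L_0/\rho+\tfrac12\mathbf ET'.\tag{17}$$

**Good episodes.** Call an episode a *cut* if $v'\le(1-\tau)v$. We claim that a good episode before $T$ is a cut with conditional probability at least $3\kappa/4$.

In case (b) we have $P\ge1/2$ by the definition of $T$. In case (a), Lemma 3 gives $P>3/4$. Proposition 2 therefore applies in both cases. If the episode is a selection step, all $k$ accepted points satisfy $h\le(1-\tau)v$ with probability at least $e^{-1/4}\ge3/4$.

In case (a) we must also check $\mu$. The convex set $\{h\le(1-\tau)v\}$ has probability at least $\frac34e^{-1/4}>\frac12$ under $N(\mu,\Sigma)$. It must contain $\mu$, since otherwise it would lie in a half-space with $\mu$ on its boundary. This proves the claim.

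At most $1+\tau^{-1}\log(1/\epsilon)\le D/\tau$ cuts occur before $T$. Since $\kappa\tau=\rho/(20\lambda d)$,
$$\mathbf EN_{\rm good}\le\frac{4D}{3\kappa\tau}\le\frac{27\lambda dD}{\rho}.\tag{18}$$

Adding (17) and (18) and rearranging gives the stated bound for $\mathbf ET'$. Substituting it into (16) gives the stated bound for $\mathbf EL_{T'}$. Let $N\to\infty$, using monotone convergence for the first bound and Fatou's lemma for the second. ∎

### B.4 Proof of Theorem 5

With $\lambda=c_2/d$ we have $\ell^4=O(d)$. Hence $\eta=\Theta(d^{-4})$ and $\rho=\Theta(d^{-6})$.

**Stability of the acceptance probability.** Put $W_n=1/P_n$ and $b=\eta/(51200d)$. Choose $c_2\le2^{-16}$ so that $C_1c_2^2\le1/51200$. The last term of (6) is then at most $b$.

If $P_n\le3/4$, Lemma 3 and (6) give $\mathbf E_nW_{n+1}^q\le(1-b)W_n^q$. Otherwise $W_n^q\le2$ and $\mathbf E_nW_{n+1}^q\le(1+b)W_n^q$. In either case,
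$$\mathbf E_nW_{n+1}^q\le(1-b)W_n^q+4b,\qquad q\in\{1,2\}.$$
The case $q=2$ shows that $\sup_n\mathbf EW_n^2<\infty$. The case $q=1$ gives
$$b\sum_{n<N}W_n\le W_0+4bN+\sum_{n<N}(W_{n+1}-\mathbf E_nW_{n+1}).\tag{19}$$

**Expected number of queries.** Apply (19) at $\min\{T,N\}$, take expectations and let $N\to\infty$. With Lemma 1, this yields
$$\mathbf E\sum_{n<T}Q_n\le3\,\mathbf E\sum_{n<T}W_n\le\frac3{bP_0}+12\,\mathbf ET.$$
Theorem 4(a) now proves the first assertion.

**Almost sure rate.** We have $0\le L_N\le L_0+\sum_{n<N}\zeta_n$. By (5) and (F4), at most $N/2+o(N)$ of the first $N$ episodes are bad, almost surely.

The claim about cuts in B.3 holds for every good episode of the guarded algorithm. Applying (F4) to the indicators of cuts shows that at least $3\kappa N/8-o(N)$ cuts occur. Therefore
$$\limsup_{N\to\infty}\frac1N\log v_N\le-\frac{3\kappa\tau}8=-\frac{3\rho}{160c_2}.$$

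By (19) and (F4), $\sum_{n<N}W_n\le4N+o(N)$. Lemma 1 gives $\sup_n\mathbf EQ_n^2<\infty$, so (F4) also yields $\sum_{n<N}Q_n\le12N+o(N)$. Thus, for all large $t$, at least $\lfloor t/13\rfloor$ episodes are complete after $t$ queries. Since $v_n$ is nonincreasing, the second assertion follows. ∎

### B.5 Proof of Proposition 6

The interval $K$ always contains $\mu$. As in the proof of (7), the local coordinate of an accepted draw is stochastically smaller than $|Z|$ in absolute value. By strict concavity,
$$\vartheta=\mathbf E\sqrt{1-\eta+\eta Z^2}<1.$$
Hence $\mathbf E_n\sqrt{\Sigma_{n+1}}\le(\kappa+(1-\kappa)\vartheta)\sqrt{\Sigma_n}$.

Let $V$ be the sum of $|x-\mu|$ over all accepted draws in the entire run. Each episode has at most $k$ of them, so
$$\mathbf EV\le\frac{k\sqrt{\Sigma_0}}{(1-\kappa)(1-\vartheta)}.$$
Every mean and every incumbent lies within distance $V$ of $1$. Markov's inequality gives $\mathbf{Prob}(V>1/2)=O(\sqrt{\Sigma_0})$. ∎

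## C Proof for the star-convex extension

We prove Theorem 7. Markov's inequality gives $P_0\ge0.99$. Since $\mathrm{vol}(\mathcal X)\le(2\pi eR_0^2/d)^{d/2}$,
$$L_0\le0.011+\tfrac12\lambda d\log(100e)\le0.011+3\lambda d.$$
We have $\lambda dD=c_3$. For sufficiently small $c_3$, Theorem 4(b) therefore gives
$$\mathbf ET\le1/\rho,\qquad\mathbf EL_T\le1/20.$$

If $P_T<1/2$, then $L_T\ge(1-\lambda)\log2\ge1/2$ by (4). This event has probability at most $1/10$. Outside it, $v_T\le\epsilon H$.

Before $T$, each episode uses at most 6 queries in conditional expectation. The probability of exceeding $60/\rho$ queries before $T$ is thus at most $1/10$. The incumbent never worsens, so each run succeeds with probability at least $4/5$. All $\lceil\log(1/\delta)\rceil$ runs fail with probability at most $\delta$.

Finally, $\ell^4=O(\log^4(2dD)+D^2)=O(d+D^2)$, and so
$$\frac1\rho=\frac{d(d+\ell^4)}{c_1^2\lambda^4}=O(d^6D^4+d^5D^6).\qquad∎$$

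## D Related work

**Convergence of evolution strategies.** Auger and Hansen (2016) study step-size adaptation on scaling-invariant functions through Markov chain stability. Akimoto et al. (2022) bound hitting times while allowing a covariance of bounded condition number. Gissler (2024) proves linear convergence of CMA-ES on ellipsoidal problems.

Stich, Müller and Gärtner (2016) and Glasmachers and Krause (2022) analyze methods that estimate curvature from numerical values. Ye and Zhang (2019) add a log-determinant regularizer to the expected function value. The recent preprint arXiv:2612.39859 also studies that regularized objective, and describes a joint analysis of practical mechanisms such as rank-based weights and evolution paths as out of reach. We apply the regularizer to the logarithm of the acceptance probability, which depends only on comparisons.

**Other derivative-free methods.** Convex and quasi-convex problems can already be solved in polynomial time by random walks in sublevel sets (Bertsimas and Vempala 2004). Theorem 5 is new as a guarantee for covariance adaptation, and it does not improve the oracle complexity of convex optimization.

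The closest result to Theorem 7 is the cutting-plane algorithm of Lee and Valiant (2016). It uses a Gaussian average of the logarithm of the objective, and is not invariant under unknown increasing transformations. Farzin et al. (2025) treat smooth quasar-convex functions using function values; see also Gbaguidi and Hermant (2026).

**Sources of the techniques.** The count of bad episodes comes from Zhang et al. (2021). Proposition 2 plays the role that the log-barrier theorem of Agarwal et al. (2021) plays in their analysis.

Acceptance thresholds, single-sample moment updates and entropy maximization come from Gaussian Adaptation (Kjellström and Taxén 1981; Müller and Sbalzarini 2010). Enlarging the variance to delay collapse is a known heuristic (Szita and Lőrincz 2006). Lowering a level to the worst of several samples is the device of nested sampling (Skilling 2006).

The Jensen bound in Lemma 1 is the expectation-maximization argument of Dayan and Hinton (1997) and Akimoto and Ollivier (2013). Differentiating a Gaussian average along the contraction toward the star center follows Lee and Valiant (2016). Our use of polynomial weights in that derivative is modeled on the classical proof of John's ellipsoid theorem.
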